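# How Many Perturbations Does a Hypergradient Step Need? A Sharp Threshold for Stateless Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

General-sum interactive inverse reinforcement learning (GSIIRL) claims an $O(1/\sqrt K)$ rate while probing the lower-level Hessian with one simultaneous perturbation per iteration. This paper determines what such budgets can achieve. We consider *stateless* methods: projected stochastic gradient ascent from the origin with a constant step size, whose estimator uses at most $q$ Hessian perturbations and keeps nothing between iterations. We assume noiseless evaluations, smooth objectives, and a strongly convex lower level with an inactive constraint.

Fix the lower-level condition number $\kappa>1$, let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $m$ be the number of expert parameters. We construct an estimator that attains the rate for every $q\ge1$, and we prove a lower bound on three-state Markov games. For $q=1$, the best constant in the rate is $e^{\Theta(m)}$. It is independent of $m$ once $q\ge q_*=\ln m/(2\ln(1/\rho))$, and it is polynomial in $m$ only if $q\ge q_*-O(\ln\ln m)$.

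## 1 Introduction

In interactive inverse reinforcement learning (IRL), a learner infers an expert's reward while sharing an environment with that expert. The paper *Learn from Interactions: General-Sum Interactive Inverse Reinforcement Learning*, cited below as GSIIRL, casts this task as bi-level optimization. Its hypergradient contains the inverse of an $m\times m$ Hessian. Every evaluation of the lower-level gradient requires a new policy, so coordinatewise finite differences need $2m$ policies for this Hessian. GSIIRL uses simultaneous perturbation stochastic approximation (SPSA; Spall, 1992) to reduce the count to two. Its Theorem 2 states that the $O(1/\sqrt K)$ rate of stochastic gradient descent (SGD) survives.

The supporting argument fails for $m\ge2$, because the SPSA Hessian estimate has rank at most one and cannot be inverted. The underlying question remains. SGD averages many estimates, so it can succeed even when every single estimate is poor. Can a number of perturbations that does not grow with $K$ be enough? If so, how small can it be?

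**Contribution.** We answer both questions for stateless methods (Definition 1), under the regularity conditions of Assumption 1. First, we develop "reweighted SPSA", which attains the $O(1/\sqrt K)$ rate with any budget $q\ge1$. Second, we prove a lower bound for all stateless methods, with no restriction on the adaptivity, bias, or variance of the estimator. For fixed $q$ and $\kappa$, the worst-case error stays above a positive constant for exponentially many iterations in $m$. Third, for fixed $\kappa$, the two bounds locate the budget needed for a polynomial constant to within an additive $O(\ln\ln m)$. Thus the $m$ perturbations of finite differences can be reduced to $(1+o(1))q_*$, where $q_*\le\frac14\sqrt\kappa\ln m$, and no further without a superpolynomial loss.

## 2 Related Work

**Bi-level optimization.** Ghadimi & Wang (2018) and Grazzi et al. (2023) estimate each hypergradient from scratch, using a number of Hessian-vector products that grows with the target accuracy. Ji et al. (2022) prove a nonvanishing error for one differentiation scheme with loops of constant length. Our upper bound removes the dependence of this budget on the accuracy, and our lower bound covers arbitrary estimators.

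Two known approaches leave the stateless class. One carries a Hessian average or an auxiliary vector across iterations (Spall, 2000; Dagréou et al., 2022; Rando & Vaiter, 2026). The other uses an unbounded random budget (Rhee & Glynn, 2015).

**Matrix-vector lower bounds.** Chewi et al. (2024) show that estimating the trace of an inverse needs $\Omega(\sqrt\kappa\log m)$ products in high dimension. Dereziński et al. (2026) and Shamir (2026) prove $\Omega(\sqrt\kappa\log(1/\epsilon))$ bounds for randomized solvers of positive definite systems. These are the closest lower bounds. They concern a single output that is accurate with constant probability, so they do not restrict what SGD can extract from many inaccurate outputs. We need inputs that are exactly indistinguishable. Our Lemma 3 adapts the hidden Haar theorem of Dereziński et al. for this purpose.

**Reweighting.** Dereziński & Mahoney (2019) remove inversion bias by weighting sampled Hessians with their determinants. Gaussian weights that correct a polynomial approximation of an inverse are classical in lattice field theory (Frezzotti & Jansen, 1997). Our estimator adapts these ideas to hypergradients. Its convergence proof follows the envelope argument of Davis & Drusvyatskiy (2019).

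## 3 Motivating Example

Suppose the lower-level objective is quadratic with Hessian $H$, where $I\preceq H\preceq\kappa I$.

**Plain SPSA.** Take $H=I$ and a perturbation $\Delta$ uniform on $\{\pm1\}^m$. Equation (4) of GSIIRL returns $\Delta\Delta^\top$ for every perturbation radius. This matrix is singular when $m\ge2$, and its pseudo-inverse has mean $I/m^2$. Shrinking the radius does not remove the bias.

**Reweighting.** Take $v\sim N(0,I)$ and $W=\exp(-v^\top(H-I)v/2)$, which needs only the product $Hv$. Gaussian integration gives
$$E[W]=\det(H)^{-1/2},\qquad E[Wvv^\top]=\det(H)^{-1/2}H^{-1}.$$
If both terms of the hypergradient receive the weight $W$, the mean update points in exactly the right direction. However, its length can shrink by the factor $\kappa^{-m/2}$. We show how further perturbations reduce this loss, and that no stateless method avoids it.

## 4 Model and Problem Statement

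**Markov game model.** The learner uses a surrogate reward $r_{ld}^{\theta_l}+r_{li}$ and models the expert's reward $r_e$ by $r_e^{\theta_e}$. The parameters lie in the unit balls $\Theta_l\subset\mathbb R^n$ and $\Theta_e\subset\mathbb R^m$. As in Appendix A.2 of GSIIRL, $\pi^{\theta_l,\theta_e}$ is the soft-optimal joint policy for the sum of these parameterized rewards.

Let $f(\theta_l,\theta_e)$ be the discounted return of this policy for the learner's true reward $r_{ld}+r_{li}$. Let
$$L(\theta_l,\theta_e)=-E\Big[\sum_t\ln\pi^{\theta_l,\theta_e}(a^t|s^t)\Big]+\frac\lambda2\|\theta_e\|^2,$$
where trajectories are generated with the learner's surrogate reward and the true $r_e$. Derivatives of $L$ include the dependence of these trajectories on $\theta_l$.

**Goal of the learner.** The learner solves
$$\max_{\theta_l\in\Theta_l}F(\theta_l)\triangleq f(\theta_l,\theta_e^*(\theta_l)),\qquad \theta_e^*(\theta_l)=\arg\min_{\theta_e\in\Theta_e}L(\theta_l,\theta_e).$$
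We assume the properties on which the GSIIRL analysis relies, with $L$ scaled to have strong convexity constant one.

**Assumption 1.** There are $M\ge1$ and $\kappa>1$ such that, for $\|\theta_l\|,\|\theta_e\|\le2$:

- $f$ is $C^1$ and $L$ is $C^2$, with $\|\nabla f\|\le M$ and $\|\nabla^2_{\theta_l\theta_e}L\|\le M$.
- The derivatives of $f$ and of $\nabla_{\theta_e}L$ are $M$-Lipschitz.
- $I\preceq\nabla^2_{\theta_e}L\preceq\kappa I$.

Moreover, $\nabla_{\theta_e}L(\theta_l,\theta_e^*(\theta_l))=0$ for all $\theta_l\in\Theta_l$.

At $(\theta_l,\theta_e^*(\theta_l))$, write $f_l,f_e$ for the partial gradients of $f$. Write $J=\nabla^2_{\theta_l\theta_e}L\in\mathbb R^{n\times m}$ and $H=\nabla^2_{\theta_e}L$. The implicit function theorem gives
$$\nabla F=f_l-JH^{-1}f_e.\tag{1}$$

**Error measure.** The gradient need not vanish at a constrained maximizer, so we use the standard projected residual. With $\Pi$ denoting projection onto the unit ball, define
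$$R(\theta)=\Pi(\theta+\nabla F(\theta))-\theta,\qquad \mathcal E_K=\frac1K\sum_{k=0}^{K-1}E\|R(\theta_l(k))\|^2.$$
The residual equals $\nabla F$ whenever the projection is inactive.

## 5 Problem Formulation

For a function $G$, a direction $e=(e_l,e_e)$, and a radius $p\in(0,1]$, the central difference at the current point $\theta=(\theta_l,\theta_e)$ is
$$D[G](e)=\frac{\|e\|}{2p}\Big(G\big(\theta+pe/\|e\|\big)-G\big(\theta-pe/\|e\|\big)\Big),\qquad D[G](0)=0.$$
Each direction costs two policies. As in the GSIIRL analysis, evaluations are noiseless.

**Definition 1.** A *stateless method with budget $q$* starts at $\theta_l(0)=0$. In each iteration, it runs an arbitrary inner loop to choose $\theta_e\in\Theta_e$ and then sets
$$\theta_l(k+1)=\Pi(\theta_l(k)+\alpha\hat g).$$
The vector $\hat g$ comes from a fixed measurable procedure with fresh randomness. This procedure sees only the central differences it requests, which may be chosen adaptively. It may request:

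- any number of differences of $f$;
- any number of mixed differences $D[\nabla_{\theta_e}L](e_l,0)$ and $D[\nabla_{\theta_l}L](0,e_e)$;
- at most $q$ differences $D[\nabla_{\theta_e}L](e)$ with $e_e\ne0$.

The procedure and $\alpha$ may depend on $K,m,n,\kappa,M$, but not on $k$. The radius may vary with $k$.

The outer loop of GSIIRL, started at the origin and using its prescribed step size, has this form with $q=1$. This holds for any replacement of its singular inverse, such as damping or a pseudo-inverse.

For fixed $\kappa$, define the best constant in the rate by
$$C_q(m)=\inf_{\text{methods with budget }q}\ \sup_{K\ge1}\ \sup_{\text{problems}}\ \sqrt K\,\mathcal E_K,$$
where the problems satisfy Assumption 1 with $n=M=2$.

## 6 Algorithm

Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and define
$$x_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{(2j-1)\pi}{2q},\qquad \delta=\frac{2\rho^q}{1+\rho^{2q}},\qquad \Gamma_q=\Big(\frac{1+\rho^{2q}}{1-\rho^{2q}}\Big)^m.$$
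The step size and radius are
$$\alpha=\frac1{n\kappa M^3\sqrt K},\qquad p=\frac1{nm^2\kappa^2M^3(2\kappa)^{4q}\sqrt K}.$$

**Algorithm 1 (Reweighted SPSA).** Set $\theta_l(0)=0$ and $\theta_e=0$. For $k=0,\dots,K-1$:

1. Repeat $\lceil\kappa\ln(2/p)\rceil$ times: $\theta_e\leftarrow\Pi\big(\theta_e-\nabla_{\theta_e}L(\theta_l(k),\theta_e)/\kappa\big)$.
2. Independently draw $v_0\sim N(0,I_m)$ and $\Delta$ uniform on $\{\pm1\}^n$.
3. For $j=1,\dots,q$, set $v_j=v_{j-1}-D[\nabla_{\theta_e}L](0,v_{j-1})/x_j$.
4. Set
$$Y=\sum_{j=1}^q\frac{D[f](0,v_{j-1})}{x_j},\qquad W=\exp\Big(-\frac{(\delta^2\|v_0\|^2-\|v_q\|^2)_+}{2(1-\delta^2)}\Big).$$
5. Set $\theta_l(k+1)=\Pi(\theta_l(k)+\alpha\hat g)$, where
$$\hat g=W\Big(D[f](\Delta,0)-\frac{Y\,\langle D[\nabla_{\theta_e}L](\Delta,0),\,v_0+v_q\rangle}{1-\delta^2}\Big)\Delta.$$

### 6.1 Inner loop

Each update in line 1 contracts the distance to $\theta_e^*(\theta_l(k))$ by the factor $1-1/\kappa$. The initial distance is at most two, so the final distance is at most $p$.

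### 6.2 Outer loop

Line 3 applies $q$ Chebyshev steps to a random vector. The weight $W$ corrects the remaining error in the direction of the mean update. Lines 2–5 use $2q+2$ policies, regardless of $K$.

**Lemma 1.** *Suppose Assumption 1 holds. Let $g^\circ$ be the output of lines 2–5 when all differences are replaced by exact directional derivatives at $(\theta_l,\theta_e^*(\theta_l))$. Then $E[g^\circ]=\sigma\nabla F(\theta_l)$ for a scalar $\sigma\in[1/\Gamma_q,1]$, and $E\|g^\circ\|^2\le8n^2\kappa^2M^4$.*

## 7 Analytical Result

Throughout, $C$ and $c$ denote positive absolute constants. All proofs are in the appendix.

### 7.1 Convergence rate

**Theorem 1.** *Suppose Assumption 1 holds. For all $q,K\ge1$, Algorithm 1 is a stateless method with budget $q$ and satisfies*
$$\mathcal E_K\le\frac{C\,n\kappa M^5\,\Gamma_q}{\sqrt K}.$$

The rate claimed in GSIIRL is therefore attainable with one Hessian perturbation. The dimension $m$ enters this bound only through $\Gamma_q$.

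### 7.2 Lower bound

Define
$$d=2q+1,\qquad N=\Big\lfloor\frac md\Big\rfloor,\qquad \epsilon_q=\frac{\rho^{2q}}{1+2q(1-\rho)},\qquad \beta=\frac{(\kappa-1)\rho^{2q}}{2\kappa d}.$$

**Theorem 2.** *Let $\kappa>1$, $q\ge1$, and $m\ge2q+1$. There is a family of Markov games with three states, horizon two, and bounded, smoothly parameterized rewards, all satisfying Assumption 1 with $n=M=2$. For every stateless method with budget $q$ and every $K\ge1$:*

*(a) If $K<(1+\epsilon_q)^N$, some game in the family has $\mathcal E_K\ge c(\beta/N)^4$.*

*(b) If $K<\frac\beta4e^{N\beta^2/2}$, some game in the family has $\mathcal E_K\ge c\beta^4$.*

Part (b) gives an error floor that is independent of $m$. Part (a) has the same factor $m\rho^{2q}$ in its exponent as Theorem 1, and so it locates the threshold.

**Corollary 2.1.** *Fix $\kappa>1$, let $m\ge2$, and let $q_*=\ln m/(2\ln(1/\rho))$. If $q\ge q_*$, then $C_q(m)\le C\kappa$. If $1\le q\le q_*$ and $m$ is sufficiently large, then*
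$$\frac{m\rho^{2q}}{8(2q+1)^2}-8\ln m-O(1)\ \le\ \ln C_q(m)\ \le\ \frac{2m\rho^{2q}}{1-\rho^2}+O(1).$$
*In particular, $C_1(m)=e^{\Theta(m)}$, and $C_q(m)\le m^{O(1)}$ requires $q\ge q_*-O(\ln\ln m)$. Implied constants may depend on $\kappa$.*

For example, take $\kappa=9$ and $m=10^6$. Then $q=10$ gives $\Gamma_q\le9$ with 22 policies per hypergradient, while coordinatewise differences use over two million.

## 8 Conclusion

For stateless methods under Assumption 1, one simultaneous perturbation of the Hessian suffices for the $O(1/\sqrt K)$ rate, but the constant is necessarily exponential in the number of expert parameters. For a fixed condition number, the smallest budget that gives a polynomial constant is $(1+o(1))\ln m/(2\ln(1/\rho))$. Reweighted SPSA attains this budget with a constant independent of $m$.

# A Appendix

## A.1 Notation

Norms are Euclidean for vectors and operator norms for matrices. We write $x_\pm=\max(\pm x,0)$. The constants $C,c$ may change from line to line.

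## A.2 Proof of Lemma 1

The $x_j$ are the Chebyshev nodes of $[1,\kappa]$. Hence $P=\prod_j(I-H/x_j)$ satisfies
$$\|P\|\le1\big/T_q\big(\tfrac{\kappa+1}{\kappa-1}\big)=\delta,$$
where $T_q$ is the Chebyshev polynomial. Direct calculation gives
$$(1-\delta^2)^{-m/2}=\Gamma_q,\qquad \frac1{1-\delta^2}\le\frac{1+\delta}{1-\delta}=\Big(\frac{1+\rho^q}{1-\rho^q}\Big)^2\le\kappa.\tag{2}$$

With exact derivatives, $v_q=Pv_0$ and $Y=f_e^\top y$, where $y=\sum_jv_{j-1}/x_j$. Line 3 telescopes to $Hy=v_0-v_q$, so $y=H^{-1}(I-P)v_0$. Thus
$$g^\circ=W\Delta\Delta^\top\Big(f_l-\frac{J(v_0+v_q)\,y^\top f_e}{1-\delta^2}\Big).$$

Let $B=(I-P^2)/(1-\delta^2)$, whose spectrum lies in $[1,1/(1-\delta^2)]$. Then $W=\exp(-v_0^\top(B-I)v_0/2)$. So $W$ times the standard Gaussian density equals $\sigma$ times the $N(0,B^{-1})$ density, where $\sigma=\det(B)^{-1/2}\in[1/\Gamma_q,1]$. The matrices $P,B,H$ commute, and therefore
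$$E[W]=\sigma,\qquad E[W(v_0+v_q)y^\top]=\sigma(I+P)B^{-1}(I-P)H^{-1}=\sigma(1-\delta^2)H^{-1}.$$
Together with $E[\Delta\Delta^\top]=I$ and (1), this proves the formula for the mean.

For the second moment, use $W^2\le W$, $\sigma\le1$, and the same change of measure. Under $N(0,B^{-1})$, the covariances of $v_0+v_q$ and $y$, each divided by $1-\delta^2$, are
$$(I+P)(I-P)^{-1}\quad\text{and}\quad H^{-2}(I-P)(I+P)^{-1}.$$
Both are at most $\kappa I$ by (2). Centered jointly Gaussian scalars satisfy $E[G_1^2G_2^2]\le3E[G_1^2]E[G_2^2]$. Also, $\|J\|_F^2\le nM^2$ and $E\|\Delta\Delta^\top x\|^2=n\|x\|^2$. It follows that
$$E\|g^\circ\|^2\le n(2M^2+6n\kappa^2M^4)\le8n^2\kappa^2M^4.\qquad\square$$

## A.3 Proof of Theorem 1

**Approximation errors.** A central difference averages directional derivatives at points within $2p$ of $(\theta_l,\theta_e^*(\theta_l))$. Its error in direction $e$ is therefore at most $2Mp\|e\|$.

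Let $v_j^\circ$ be the exact version of $v_j$. Since $x_j\ge1$, both have norm at most $(2\kappa)^j\|v_0\|$, and
$$\|v_j-v_j^\circ\|\le\kappa\|v_{j-1}-v_{j-1}^\circ\|+2Mp\|v_{j-1}\|.$$
Induction gives $\|v_j-v_j^\circ\|\le2Mp(2\kappa)^j\|v_0\|$. Put $Z=(2\kappa)^q(1+\|v_0\|)$. The factors of $\hat g$ then obey the following bounds, where the size bounds also hold for the exact versions.

| Factor | Size | Error |
|---|---|---|
| $D[f](\Delta,0)$ and $D[\nabla_{\theta_e}L](\Delta,0)$ | $M\sqrt n$ | $2Mp\sqrt n$ |
| $v_0+v_q$ | $2Z$ | $2MpZ$ |
| $Y$ | $MZ$ | $4M^2pZ$ |
| $W$ | $1$ | $2\kappa MpZ^2$ |

The last row uses (2) and the fact that $x\mapsto e^{-x_+}$ is 1-Lipschitz. Replacing one factor at a time yields $\|\hat g-g^\circ\|\le Cpn\kappa^2M^3Z^4$. Since $E(1+\|v_0\|)^8\le Cm^4$, the choice of $p$ gives
$$\big(E\|\hat g-g^\circ\|^2\big)^{1/2}\le C/\sqrt K.\tag{3}$$

**Smoothness.** The map $\theta_e^*$ has derivative $-H^{-1}J^\top$, so it is $M$-Lipschitz. Hence $f_l,f_e,J,H$ are $2M^2$-Lipschitz in $\theta_l$. By (1), $\|\nabla F\|\le2M^2$, and $\nabla F$ is $\ell$-Lipschitz with $\ell=8M^4$.

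**Ascent.** For $\theta\in\Theta_l$, let
$$\Phi(\theta)=\max_{z\in\Theta_l}\{F(z)-\ell\|z-\theta\|^2\},$$
and let $\bar\theta$ be the maximizer. The maximized function is $\ell$-strongly concave, so $F(\bar\theta)-F(\theta)\ge\frac32\ell\|\bar\theta-\theta\|^2$. Smoothness then gives
$$\langle\nabla F(\theta),\bar\theta-\theta\rangle\ge\ell\|\bar\theta-\theta\|^2.$$

Let $\theta^+=\Pi(\theta+\alpha\hat g)$. Projection is nonexpansive, so $\Phi(\theta^+)\ge F(\bar\theta)-\ell\|\bar\theta-\theta-\alpha\hat g\|^2$. Conditionally on the past, Lemma 1 and (3) give
$$E\Phi(\theta^+)\ge\Phi(\theta)+\frac{2\ell^2\alpha}{\Gamma_q}\|\bar\theta-\theta\|^2-\frac{C\ell\alpha}{\sqrt K}-C\ell\alpha^2n^2\kappa^2M^4.$$

Optimality of $\bar\theta$ means $\bar\theta=\Pi\big(\bar\theta+\nabla F(\bar\theta)-2\ell(\bar\theta-\theta)\big)$. Consequently,
$$\|R(\theta)\|\le(2+3\ell)\|\bar\theta-\theta\|\le4\ell\|\bar\theta-\theta\|.$$
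The function $\Phi$ varies by at most $4M^2$ on $\Theta_l$. Summing over the iterations gives
$$\mathcal E_K\le C\Gamma_q\Big(\frac{M^2}{\alpha K}+\frac\ell{\sqrt K}+\alpha\ell n^2\kappa^2M^4\Big)\le\frac{Cn\kappa M^5\Gamma_q}{\sqrt K}.\qquad\square$$

## A.4 Construction of the games

**Lemma 2.** *Let $I\preceq H\preceq\kappa I$ and $\|h\|=1$. There is a three-state game of horizon two, with $n=2$, $\lambda=1$, and bounded smooth rewards, such that*
$$f=\theta_{l,1}+h^\top\theta_e,\qquad L=\tfrac12\theta_e^\top H\theta_e-\theta_{l,2}\,h^\top\theta_e+L_0(\theta_l)\tag{4}$$
*for a smooth function $L_0$.*

*Proof.* The states are $s_0,s_+,s_-$. The learner chooses two signs $a_1,a_2$, and the expert chooses a sign $a_3$. The game starts at $s_0$ and moves to $s_{a_2}$. The true rewards are $r_e=r_{li}=0$ and $r_{ld}(s_0,a)=3(a_1+a_3)$, with $r_{ld}=0$ elsewhere.

Put $w=h^\top\theta_e$ and
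$$G_\pm=7+\tfrac12\theta_e^\top(H-I)\theta_e\mp3w+\tfrac12\ln(1-w^2/9).$$
Then $G_\pm>1/2$ for $\|\theta_e\|\le2$. Define the parameterized rewards by
$$r_{ld}^{\theta_l}(s_0,a)=\sum_{j=1}^2\ln(1+a_j\theta_{l,j}/3),\qquad r_{ld}^{\theta_l}(s_\pm,a)=0,$$
$$r_e^{\theta_e}(s_0,a)=\ln(1+a_3w/3),\qquad r_e^{\theta_e}(s_\pm,a)=\ln\Big(1+a_3\sqrt{1-e^{-2G_\pm}}\Big).$$
They are bounded and smooth on the balls of radius two.

In each state, the exponential of the summed reward averages to one over the eight joint actions. The soft values at $s_+$ and $s_-$ therefore agree, and the policy equals this exponential divided by eight. At $s_0$, the three signs have means $\theta_{l,1}/3$, $\theta_{l,2}/3$, and $w/3$. This gives $f$.

In the demonstrations, $a_3$ is uniform, and $a_2$ still has mean $\theta_{l,2}/3$ at $s_0$. Up to a function of $\theta_l$, the expected negative log-likelihood is $-\frac12\ln(1-w^2/9)+E[G_{a_2}]$. Adding $\frac12\|\theta_e\|^2$ gives (4). $\square$

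These games have $\theta_e^*=\theta_{l,2}H^{-1}h\in\Theta_e$ and satisfy Assumption 1 with $M=2$. Their hypergradient is constant:
$$\nabla F=(1,g),\qquad g=h^\top H^{-1}h\in(0,1].$$
Let $u=\nabla F/\|\nabla F\|$. For every $\theta\in\Theta_l$,
$$\|\theta-u\|\le3\|R(\theta)\|.\tag{5}$$
This is immediate if $\|R(\theta)\|\ge1$. Otherwise, let $z=\Pi(\theta+\nabla F)$. Since $\|\nabla F\|\ge1$, the projection is active. Thus $\|z\|=1$ and $\nabla F=R(\theta)+tz$ for some $t>0$. Normalizing gives $\|u-z\|\le2\|R(\theta)\|$, which proves (5).

## A.5 Properties of the hidden Hessian

Let $U$ be Haar distributed on the orthogonal group $O(d)$, where $d=2q+1$.

**Lemma 3.** *Suppose a randomized adaptive procedure makes at most $2q$ products with $U$ or $U^\top$ and returns a bounded output $S$. Then $E[S\det U]=0$.*

*Proof.* Fix the internal randomness. For a subspace $V$, let $\mathcal G(V)$ be the group of orthogonal maps that fix $V$ pointwise. We claim that, given the first $j$ answers, $U$ has the law of $U_jQ$ with $Q$ Haar distributed on $\mathcal G(V_j)$. Here $U_j$ and $V_j$ are determined by the answers, and $\dim V_j\le j$.

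The claim holds for $j=0$. The next product reveals the image of a known vector under $Q$ or $Q^\top$. In either case, it reveals a pair $x,x'$ with $Qx=x'$. By invariance of Haar measure, $Q$ is then uniform on $\{Q\in\mathcal G(V_j):Qx=x'\}$. This set is a coset of $\mathcal G(V_j+\mathbb Rx)$, which completes the induction.

The final subspace has dimension at most $2q<d$, so its group contains a reflection. Hence $\det U$ is a fair sign given all the answers. $\square$

Define
$$H(U)=\frac{\kappa+1}2I-\frac{\kappa-1}4(U+U^\top),\qquad \varphi(U)=\big(H(U)^{-1}\big)_{11}-\frac1\kappa.$$
The spectrum of $H(U)$ lies in $[1,\kappa]$, so $0\le\varphi\le1$.

**Lemma 4.** *$E[\varphi(U)\det U]=\beta$ and $E[\varphi(U)]=\beta/\epsilon_q$.*

*Proof.* We use the following consequence of Weyl's integration formula (Meckes, 2019, Chapter 3). A Haar element of $SO(2q+1)$ has eigenvalues $1,e^{\pm i\omega_1},\dots,e^{\pm i\omega_q}$. The expected counting measure of the angles on $[0,\pi]$ has density
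$$\frac1\pi\sum_{k=0}^{q-1}\big(1-\cos((2k+1)\omega)\big).$$
Therefore, for $j\ge1$, its $j$th power has expected trace $0$ if $j$ is odd and $j<d$, and expected trace $1$ otherwise.

Since $d$ is odd, $U$ is such a matrix multiplied by the independent fair sign $\det U$. Hence, for $j\ge1$,
$$E\operatorname{tr}U^j=\mathbf 1\{j\text{ even}\},\qquad E[\det U\operatorname{tr}U^j]=\mathbf 1\{j\text{ odd},\ j\ge d\}.$$
By conjugation invariance, replacing the trace with the $(1,1)$ entry divides these values by $d$. The Poisson kernel expansion reads
$$H(U)^{-1}=\kappa^{-1/2}\Big(I+\sum_{j\ge1}\rho^j(U^j+U^{-j})\Big).$$
Sum the geometric series, and use $\frac{2\rho}{\sqrt\kappa(1-\rho^2)}=\frac{\kappa-1}{2\kappa}$ and $1-\kappa^{-1/2}=\frac{2\rho}{1+\rho}$. The result is
$$E[\varphi\det U]=\frac{\kappa-1}{2\kappa}\cdot\frac{\rho^{2q}}d,\qquad E[\varphi]=\frac{\kappa-1}{2\kappa}\Big(1-\rho+\frac\rho d\Big).$$
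These equal $\beta$ and $\beta/\epsilon_q$. $\square$

## A.6 Properties of the projected iteration

The next lemma shows that convergence forces the mean clipped step to point almost exactly at the target. It makes no moment assumption on the steps.

**Lemma 5.** *There is an absolute constant $\eta_0>0$ with the following property. Let $X_0,X_1,\dots$ be independent copies of a random vector $X\in\mathbb R^2$. Let $\theta_0=0$ and $\theta_{k+1}=\Pi(\theta_k+X_k)$. Suppose a unit vector $u$ satisfies*
$$\frac1K\sum_{k<K}E\|\theta_k-u\|\le\eta\le\eta_0.$$
*Write $\Pi(X)=\bar xu+\bar yu^\perp$, where $u^\perp$ is a unit normal to $u$. Then $E\bar x\ge2/K$ and $|E\bar y|\le C\sqrt\eta\,E\bar x$.*

*Proof.* Put $\Lambda=\|E\Pi(X)\|+E\|\Pi(X)\|^2$. For a bounded function $\psi$ with bounded derivatives up to order three, define $\mathcal A\psi(\theta)=E\psi(\theta+X)-\psi(\theta)$. We have
$$|\psi(\theta+X)-\psi(\theta)-\nabla\psi(\theta)^\top\Pi(X)|\le C_\psi\|\Pi(X)\|^2,$$
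by Taylor's theorem when $\|X\|\le1$ and by boundedness otherwise. Apply this to $\psi$ and to its partial derivatives. It follows that $\mathcal A\psi$ is bounded by $C_\psi\Lambda$ and is $C_\psi\Lambda$-Lipschitz. We use two fixed test functions, so all constants below are absolute.

*Step 1: leaving the origin.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and one on $[1/2,\infty)$. Take the vector-valued function $\psi(\theta)=\chi(\|\theta\|)\theta/\|\theta\|$. Since $\psi\circ\Pi=\psi$,
$$E\psi(\theta_{k+1})-E\psi(\theta_k)=E\mathcal A\psi(\theta_k).\tag{6}$$
Thus $\|E\psi(\theta_k)\|\le C\Lambda k$. The function $\psi$ is Lipschitz and $\psi(u)=u$, so $E\|\theta_k-u\|\ge c$ whenever $k\Lambda\le c$. The hypothesis gives $c\min(K,c/\Lambda)\le\eta K$. For small $\eta_0$, this implies
$$1/K\le C\eta\Lambda.\tag{7}$$
Average (6) over $k$, and use (7) and the Lipschitz bound on $\mathcal A\psi$. This gives $\|\mathcal A\psi(u)\|\le C\eta\Lambda$.

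*Step 2: the tangential component.* Let $\omega$ be the signed angle from $u$ to $u+X$, with $\omega=0$ if $u+X=0$. Abbreviate $\chi=\chi(\|u+X\|)$. The two components of $\mathcal A\psi(u)$ are $E[\chi\cos\omega-1]$ and $E[\chi\sin\omega]$. Since $1-\chi\cos\omega\ge\frac12\sin^2\omega$,
$$E\sin^2\omega\le C\eta\Lambda,\qquad |E[\chi\sin\omega]|\le C\eta\Lambda.$$

We have $\bar y=b\sin\omega$, where $b=\|u+X\|/\max(1,\|X\|)\in[0,2]$. If $\|X\|\le1/2$, then $\chi=1$ and $|b-\chi|\le\|X\|$. Otherwise $|b-\chi|\le2$. In both cases, $|b-\chi|\le4\|\Pi(X)\|$. The Cauchy–Schwarz inequality now gives
$$E\bar y^2\le C\eta\Lambda,\qquad |E\bar y|\le C\sqrt\eta\,\Lambda.\tag{8}$$

*Step 3: the radial component.* Let $\xi$ be smooth and nondecreasing, constant on $(-\infty,-1]$, and equal to $(1-e^{-2x})/2$ for $x\ge-3/4$. Now take $\psi(\theta)=\xi(\langle\theta,u\rangle-1)$. Then $\psi\circ\Pi\le\psi$, so (6) holds with "$\le$". Averaging as in Step 1 gives
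$$E\xi(x)=\mathcal A\psi(u)\ge-C\eta\Lambda,\qquad x=\langle X,u\rangle.$$

Let $\tilde x$ be $x$ clipped to $[-1,1]$. We check that $\xi(x)\le\tilde x-\tilde x^2/2$.

- For $x\ge1$, we have $\xi(x)\le1/2$.
- On $[0,1]$, the function $x-x^2/2-\xi(x)$ first increases and then decreases, and it is nonnegative at both endpoints.
- On $[-3/4,0]$, we have $\xi(x)\le x-x^2$.
- For $x\le-3/4$, we have $\xi(x)\le(1-e^{3/2})/2<-3/2$.

Also, $|\bar x|\le|\tilde x|$ and $\tilde x\le\bar x+\bar y^2$. The latter is clear when $\|X\|\le1$ or $x\le0$. In the remaining case, $\tilde x\le1=\bar x^2+\bar y^2\le\bar x+\bar y^2$.

Combining these inequalities with (8) gives $E\bar x^2\le2E\bar x+C\eta\Lambda$. In particular, $|E\bar x|\le E\bar x+C\eta\Lambda$. Therefore
$$\Lambda\le|E\bar x|+|E\bar y|+E\bar x^2+E\bar y^2\le3E\bar x+C\sqrt\eta\,\Lambda.$$
For small $\eta_0$, this gives $\Lambda\le4E\bar x$. Both claims now follow from (7) and (8). $\square$

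## A.7 Proof of Theorem 2

For $U_1,\dots,U_N\in O(d)$, let
$$H=\operatorname{diag}\big(H(U_1),\dots,H(U_N),I_{m-Nd}\big).$$
Let $h$ equal $N^{-1/2}$ in the first coordinate of each of the $N$ blocks, and zero elsewhere. Our family consists of the corresponding games from Lemma 2. In these games,
$$g=\frac1\kappa+\frac1N\sum_{i=1}^N\varphi(U_i).$$

Fix a method and $K$. By (4), no permitted difference depends on the current point or on the radius. The steps $X_k=\alpha\hat g$ are therefore independent and identically distributed. Write $(\mu_1,\mu_2)=E\Pi(X)$, viewed as a function of $U_1,\dots,U_N$.

Only the $q$ budgeted differences depend on $H$. When all other blocks are fixed, each of them can be computed from one product with $U_i$ and one with $U_i^\top$. Let $E_i$ denote the Haar average over $U_i$. Lemma 3 gives
$$E_i[\mu_1\det U_i]=E_i[\mu_2\det U_i]=0\tag{9}$$
for every $i$ and every choice of the other blocks.

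Let $\tau\in(0,1]$, and suppose that $\mathcal E_K<c\tau^4$ on every game in the family. By (5) and Jensen's inequality, Lemma 5 applies with $\eta=3\sqrt c\,\tau^2$ when $c$ is small. Taking $u^\perp=(-g,1)/\sqrt{1+g^2}$, we have
$$\mu_1=\frac{E\bar x-gE\bar y}{\sqrt{1+g^2}},\qquad \mu_2-g\mu_1=\sqrt{1+g^2}\,E\bar y.$$
For a sufficiently small absolute $c$, it follows that $\mu_1\ge E\bar x/2$. Hence, on every game,
$$1/K\le\mu_1\le1,\qquad |\mu_2-g\mu_1|\le\tau\mu_1/4.\tag{10}$$

**Part (a).** Take $\tau=\beta/N$. Equations (9) and (10) give
$$E_i[\mu_1\varphi(U_i)\det U_i]=N\,E_i[(g\mu_1-\mu_2)\det U_i]\le\tfrac\beta2E_i[\mu_1].$$
Thus $E_i[\mu_1\zeta(U_i)]\le0$, where $\zeta(U)=\varphi(U)\det U-\beta/2$.

Let $A_\pm=E\zeta_\pm$. Lemma 4 gives $A_+-A_-=\beta/2$ and
$$2A_-=E|\zeta|-E\zeta\le E\varphi=\beta/\epsilon_q.$$
Also $A_->0$, because $\zeta<0$ when $\det U=-1$. Therefore $A_+/A_-\ge1+\epsilon_q$.

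Let $\nu_\pm$ be the probability measures with Haar densities $\zeta_\pm/A_\pm$. We have shown that
$$\int\mu_1\,d\nu_-(U_i)\ge(1+\epsilon_q)\int\mu_1\,d\nu_+(U_i)$$
for every choice of the other blocks. Apply this to one block at a time and use (10):
$$1\ge\int\mu_1\,d\nu_-^{\otimes N}\ge(1+\epsilon_q)^N\int\mu_1\,d\nu_+^{\otimes N}\ge\frac{(1+\epsilon_q)^N}K.$$
This contradicts $K<(1+\epsilon_q)^N$.

**Part (b).** Take $\tau=\beta$. Let $E_\pm$ average over independent Haar blocks conditioned on $\det U_i=\pm1$ for all $i$. Applying (9) to one block at a time gives $E_+\mu_j=E_-\mu_j$ for $j=1,2$. Put $\bar\mu=E_\pm\mu_1\ge1/K$. By (10),
$$E_+[g\mu_1]-E_-[g\mu_1]\le\beta\bar\mu/2.\tag{11}$$

Lemma 4 gives $E_\pm g=\bar g\pm\beta$, where $\bar g=1/\kappa+E\varphi$. By Hoeffding's inequality, the event $\pm(g-\bar g)<\beta/2$ has probability at most $e^{-N\beta^2/2}$ under the corresponding measure. Since $\mu_1$, $g$, and $\bar g\pm\beta/2$ all lie in $[0,1]$,
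$$\pm E_\pm[(g-\bar g)\mu_1]\ge\beta\bar\mu/2-e^{-N\beta^2/2}.$$
Adding these two inequalities and comparing with (11) gives $\beta\bar\mu\le4e^{-N\beta^2/2}$. Hence $K\ge\frac\beta4e^{N\beta^2/2}$, a contradiction. $\square$

### A.7.1 Proof of Corollary 2.1

Theorem 1 gives $C_q(m)\le C\kappa\Gamma_q$. If $q\ge q_*$, then $\rho^{2q}\le1/m$, and so $\Gamma_q\le\big(\frac{m+1}{m-1}\big)^m\le9$. For general $q$, the inequality $\ln\frac{1+x}{1-x}\le\frac{2x}{1-x}$ gives the stated upper bound.

Now let $q\le q_*$ and let $m$ be large, so that $d\le m$. Take $K$ to be the largest integer strictly below $(1+\epsilon_q)^N$. Then $K\ge(1+\epsilon_q)^N/2$, and Theorem 2(a) gives
$$C_q(m)\ge c(\beta/N)^4(1+\epsilon_q)^{N/2}.$$
The stated lower bound follows from
$$\frac\beta N\ge\frac{\kappa-1}{2\kappa m^2},\qquad N\ge\frac m{2d},\qquad \ln(1+\epsilon_q)\ge\frac{\rho^{2q}}{2d}.$$
Finally, if $q\le q_*$ and $C_q(m)\le m^{O(1)}$, this bound forces $m\rho^{2q}=O(\ln^3m)$. Equivalently, $q\ge q_*-O(\ln\ln m)$. $\square$

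## A.8 Limitation

The budget counts Hessian perturbations in the outer estimator and excludes the inner loop. The upper bound assumes noiseless evaluations and known $\kappa$ and $M$. The hard games use a nonlinear reward model that does not contain the true expert reward. The lower bound does not cover estimators with memory or access to the iterate's coordinates, varying step sizes, or budgets bounded only in expectation. The leading terms in our two bounds on $\ln C_q(m)$ differ by a factor of order $q^2$, so the threshold is determined only to within an additive $O(\ln\ln m)$.
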